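\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\Z{\mathbb Z}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}

\begin{document}

\title[Tree identifiability with interacting sites]{Generic identifiability of tree topology for phylogenetic models with interacting sites and few hidden classes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The covarion hypothesis holds that substitutions at some sites of a molecule alter the unobserved constraints on others. Identifiability results for covarion models, however, assume that sites evolve independently.

We remove this assumption. Each site has $\lambda$ states, seen only through $\kappa$ observable bases. Sites interact at bounded rates and finite range on an infinite graph of polynomial growth, such as a line or a three-dimensional contact graph. If $\lambda<\kappa^2$, and the rates and root distribution satisfy two positivity conditions, then a binary tree topology is identifiable for almost all edge lengths. For arbitrary $\lambda$, with a positive root distribution and generic edge-specific rates, the splits with more than $\log_\kappa\lambda$ taxa on each side are identifiable. Some condition on the graph is needed: on every nonamenable graph of bounded degree, two hidden classes destroy identifiability.

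The proof rests on a bound, valid for all rates and edge lengths, on the approximate rank of flattenings of large windows of sites.
\end{abstract}

\maketitle

\section{Introduction}

An evolutionary tree can be inferred under a model of sequence evolution only if different trees lead to different distributions of sequences. When sites evolve independently and their states are fully observed, this property of \emph{identifiability} has long been understood \cite{S94,Chang}.

Sites also have features that cannot be observed, such as whether they are currently free to vary. To treat these, Allman and Rhodes \cite{AR06} introduced a model with $\lambda$ states at the internal nodes of a tree and $\kappa$ states at its leaves. They proved that the tree is generically identifiable when $\lambda<\kappa^2$, and deduced the same for the covarion model of Tuffley and Steel \cite{TS98} when $\kappa\ge3$. Later work recovered the numerical parameters of covarion models \cite{AR09}, and allowed many mixture classes on large trees \cite{RS12,YAR21,KS25}. In all of these results each site evolves without regard to the others.

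Yet dependence is the content of the covarion hypothesis. Fitch and Markowitz \cite{FM} proposed that a substitution at one site changes which \emph{other} sites can vary. The Tuffley--Steel model replaces this mechanism by autonomous switching at each site, a simplification acknowledged in \cite{AR09}. Dependence is important in other settings too. Nucleotide substitution rates vary with the flanking bases \cite{SH04,LH04}, and amino acid replacements are constrained by contacts in the folded protein \cite{Rob03}. Such interactions can bias reconstructed trees \cite{CMLC}.

Rigorous work on dependent sites includes the solvable models of \cite{BGP}, consistent distance estimates for the Jukes--Cantor model with a known CpG effect \cite{Fal}, and likelihood approximations based on the slow spread of dependence along a sequence \cite{MR22}. These concern fully observed sites on a line. We know of no earlier theorem on tree identifiability that allows both hidden states and interactions.

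\medskip

The difficulty is that, once sites interact, a finite set of them need not follow a Markov process with finitely many states. One could regard a whole molecule as a single character, but that character is sampled only once. We therefore work with an infinite system of sites, and ask whether its distributions on finite windows determine the tree.

We show that they do, under the same inequality $\lambda<\kappa^2$ as for independent sites. The sites may lie on any infinite connected graph of bounded degree and polynomial growth. Each edge of the tree may have its own process of finite range and bounded rates, in which several sites can change at once. Neither reversibility nor stationarity is assumed, and the root sequence may have long-range correlations. We require only that certain root patterns are at most exponentially rare, and that certain single-site substitutions remain possible in every context. For every such choice of processes on a binary tree, and for almost all edge lengths, no model of this kind with fewer than $\kappa^2$ states gives the same distribution on another topology (Theorem \ref{thm:main}). The competing model need not be generic or satisfy the positivity conditions.

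In particular, this covers local versions of the Fitch--Markowitz mechanism when $\kappa\ge3$. It also covers context-dependent models with up to $3$ hidden classes for DNA, or $19$ for proteins. For arbitrary $\lambda$, we identify the splits with more than $\log_\kappa\lambda$ taxa on each side, provided the root distribution is positive and the rates are chosen generically on each edge (Theorem \ref{thm:deep}). Finally, the geometry of the interactions matters. If the graph of sites is nonamenable, then any tree can imitate Jukes--Cantor data from any other, using two hidden classes (Theorem \ref{thm:fail}).

\medskip

The model is defined in Section \ref{sec:model}, and examples are given in Section \ref{sec:sub}. As in \cite{AR06}, we compare flattenings of the joint distribution, and as in \cite{Erik}, we measure their ranks through singular values. Our flattenings, though, record a window of $k$ sites.

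In Section \ref{sec:rank} we prove that along a true split such a flattening has rank at most $\lambda^{k+o(k)}$, up to an error smaller than every exponential in $k$. On a line this can be deduced from the slow spread of dependence. In higher dimensions that argument fails, because a thin chain of events can leave a window at a cost much smaller than its volume. We instead surround the window by many shells, and cut along one on which few events occur. The device of choosing a quiet cut is familiar from crossing sequences for Turing machines \cite{Hen65} and from the one-dimensional area law for quantum systems \cite{AKLV}.

For false splits, we use the special parameters of \cite{AR06}, with pendant edges of length zero. Passing from these to generic parameters now involves minors of unbounded size, and in Section \ref{sec:generic} we do so by potential theory. Section \ref{sec:ident} contains the identifiability results, and Section \ref{sec:fail} the counterexample.

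Throughout, ``generic'' means outside a set of Lebesgue measure zero. We do not show that the exceptional set is a subvariety. Nor do we address the recovery of rates, or the sequence length needed for inference.

\section{The $(\lambda,\kappa)$-state model with interacting sites}\label{sec:model}

The \emph{sites} are the vertices of an infinite connected graph $G$ of bounded degree, the \emph{contact graph}. Fix a site $o$, and let $W_n$ be the set of sites within distance $n$ of it. Except in Section \ref{sec:fail}, we assume that $G$ has \emph{polynomial growth}, so that $|W_n|=O(n^d)$ for some $d$. This holds for $\Z^d$. It also holds whenever the sites are points of $\R^3$ with a minimum separation, and contacts have bounded length.

Each site has a \emph{state} in a set $\Omega$ of size $\lambda$. A surjection $h:\Omega\to[\kappa]=\{1,\dots,\kappa\}$, with $\kappa\ge2$, assigns to each state its observable \emph{base}. A \emph{configuration} is an element of $\Omega^G$, and a \emph{pattern} on a finite set $W$ of sites is an element of $\Omega^W$.

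Given $w\ge0$, the \emph{block} $N_i$ is the ball of radius $w$ about the site $i$. A \emph{local generator} $Q$ of range $w$ is a family of rate matrices $Q_i$ on $\Omega^{N_i}$, one for each site, with uniformly bounded entries. It describes the process in which the pattern $y$ on $N_i$ is replaced by $y'$ at rate $Q_i(y,y')$. By enlarging blocks, we may regard any non-negative linear combination of local generators as a local generator. A single $\lambda\times\lambda$ rate matrix acting at every site gives an \emph{independent-sites generator}.

Let $T$ be a finite tree with leaves labeled by taxa, rooted at an internal node. Nodes of degree $2$ are allowed, so the process may change along a lineage. The \emph{topology} of $T$ is the unrooted tree obtained by suppressing them, and $T$ is \emph{binary} if its topology is trivalent.

The parameters on $T$ are a probability measure $\mu$ on $\Omega^G$, and a local generator $Q_e$ and length $t_e\ge0$ for each edge. The root configuration is drawn from $\mu$. Along $e$ the configuration evolves under $Q_e$ for time $t_e$, and lineages evolve independently after they part. We write $X_v$ for the configuration at the node $v$. The \emph{observed distribution} is the joint law of the bases at all sites of all leaves. We call this an \emph{interacting $(\lambda,\kappa)$-state model}.

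\medskip

We use the standard graphical construction of the process \cite{Har,Lig}. Absorb $t_e$ into $Q_e$, so that every edge has duration $1$. Choose a common range $w\ge1$, let $b=\max_i|N_i|$, and let $\nu$ be the number of edges of $T$. Take $\beta>0$ so large that all the matrices
$$K_{e,i}=I+Q_{e,i}/\beta$$
are stochastic. On each edge, give each site an independent Poisson clock of rate $\beta$. Each ring of the clock at $i$ on $e$ carries an independent random map of $\Omega^{N_i}$ to itself, which sends $y$ to $y'$ with probability $K_{e,i}(y,y')$. At the time of the ring, this map is applied to the block.

To find the states on a finite set $W$, explore the tree upward from its leaves, keeping a set of \emph{active} sites. At each leaf this set is $W$. A ring is \emph{relevant} if its block meets the active set, and that block then becomes active. At an internal node, take the union of the active sets arriving from below. The states on $W$ throughout the tree are determined by the root configuration and the relevant rings. The next lemma shows, in particular, that the construction is well defined.

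\begin{lem}\label{lem:rings}
There are $\delta>0$ and $C$, depending only on $b,\beta,\nu$, such that the number $Z$ of rings relevant to $W$ satisfies $\E e^{\delta Z}\le C^{|W|}$.
\end{lem}

\begin{proof}
Let $k=|W|$. Explore the edges one at a time, each after all those below it, for a total time $\nu$. When $z$ relevant rings have been found, at most $k+bz$ sites are active. Each site lies in at most $b$ blocks, so the next relevant ring arrives at rate at most $\beta b^2(k+z)$. Thus $k+Z$ is stochastically dominated by a Yule process of rate $\beta b^2$, started with $k$ individuals and run for time $\nu$. This is a sum of $k$ independent geometric variables with parameter $e^{-\beta b^2\nu}$, each of which has a finite exponential moment.
\end{proof}

\section{Nondegenerate submodels}\label{sec:sub}

A tree cannot be recovered unless substitutions occur on it. We call $\mu$ and $(Q_e)$ \emph{nondegenerate} if there is a set $\Omega_0\subseteq\Omega$, containing one state for each base, with the following properties.

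\begin{enumerate}
\item[(N1)] For some $c>0$ and every finite $W$, each pattern in $\Omega_0^W$ has $\mu$-probability at least $c^{|W|}$.
\item[(N2)] Each $Q_e$ is the sum of a local generator and an independent-sites generator under which every state of $\Omega_0$ can be reached from every other.
\end{enumerate}

Condition (N2) asks that enough single-site changes have rates bounded below in all contexts. It places no limit on the strength of the interactions. We call $\mu$ \emph{positive} if the bound in (N1) holds for all patterns in $\Omega^W$.

\begin{lem}\label{lem:pos}
Let $Q$ be the sum of a local generator $Q'$ and the independent-sites generator of a rate matrix $R$. There is an $\eta>0$ such that the following holds for every finite $W$. Suppose $Q$ runs for unit time from a configuration with pattern $x$ on $W$, and $y(i)$ can be reached from $x(i)$ under $R$ for each $i\in W$. Then the final pattern on $W$ is $y$ with probability at least $\eta^{|W|}$.
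\end{lem}

\begin{proof}
Use separate clocks for $Q'$ and $R$, those for $Q'$ having rate $\beta'$. With probability at least $e^{-\beta'b|W|}$, no clock for $Q'$ whose block meets $W$ rings. Given this event, the sites of $W$ evolve independently under $R$. We may take $\eta$ to be $e^{-\beta'b}$ times the smallest positive entry of $e^R$.
\end{proof}

Every Gibbs measure for a bounded potential of finite range is positive, at any temperature, because its single-site conditional probabilities are bounded below. By Lemma \ref{lem:pos}, so is every stationary distribution of $Q'+R$ when $R$ is irreducible.

\medskip

In the following examples $\Omega=[\kappa]\times[m]$, and the second coordinate is a hidden \emph{class}. With a positive root distribution, each is nondegenerate if in one class all substitutions, unaccompanied by other changes, have rates bounded below. The states of that class form $\Omega_0$.

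\begin{enumerate}
\item Independent sites: Range $0$ and a product measure at the root give the continuous-time models considered in \cite{AR06}. These include finite rate mixtures, invariable sites, and the covarion models of \cite{TS98,Galt}.

\item Context dependence with rate variation: Take $G=\Z$, and let the substitution rates at a site depend on its class and on nearby bases, as for CpG hypermutability. Classes may be correlated along the sequence, and may switch over time.

\item Structural constraints: Take $G$ to be a contact graph in $\R^3$. Let the rate of a replacement depend on the class of the site, and on the change it causes in a sum of contact energies, in the spirit of \cite{Rob03}.

\item Interacting covarions: Take two classes, \emph{on} and \emph{off}, and allow substitutions only at sites that are on. When a substitution occurs, the classes of nearby sites are redrawn by an arbitrary local rule, which leaves them unchanged with probability bounded below. The rule may conserve the number of sites that are on. This is a local form of the mechanism of \cite{FM}.
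\end{enumerate}

\section{The effective rank of a flattening}\label{sec:rank}

We first choose windows with thin boundaries. There is an infinite set of radii $n$ along which
\begin{equation}\label{eq:window}
|W_{n+\sqrt n}|/|W_n|\longrightarrow1.
\end{equation}
Otherwise this ratio would exceed some $1+\varepsilon$ for all large $n$, and iteration would give $|W_n|\ge e^{c\sqrt n}$ for large $n$, contrary to polynomial growth. Fix such a set of radii once and for all. Limits in $n$ are taken along it, and we write $k=|W_n|$. Note that $n\le k=O(n^d)$.

Let $A$ and $B$ be disjoint nonempty sets of taxa. The \emph{flattening} $F_n=F_n(A|B)$ is the $\kappa^{|A|k}\times\kappa^{|B|k}$ matrix whose $(f,g)$ entry is the probability that the bases on $W_n$ are $f$ at the taxa in $A$, and $g$ at those in $B$. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, continued by zeros. The spectral norm of a non-negative matrix is at most the sum of its entries, so $\sigma_1(F_n)\le1$.

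Define the \emph{effective rank} of $A|B$ by
$$\rho(A|B)=\inf\left\{r>1:\ \sigma_{\lceil r^k\rceil}(F_n)^{1/k}\to0\right\}.$$
It depends on the model only through the observed distribution. If sites are independent and identically distributed, then $F_n$ is the $k$th Kronecker power of the flattening for one site, and $\rho$ is the ordinary rank of that matrix.

We say that $A$ and $B$ are \emph{separated} in $T$ if, for some internal node $v$, no component of $T\smallsetminus\{v\}$ meets both.

\begin{thm}\label{thm:rank}
Consider any interacting $(\lambda,\kappa)$-state model on a contact graph of polynomial growth. If $A$ and $B$ are separated in $T$, then $F_n=F_n'+F_n''$, where
$$\operatorname{rank}F_n'\le\lambda^{k+o(k)},\qquad \sigma_1(F_n'')\le\exp\big(-kn^{1/6}+O(k)\big).$$
Consequently $\rho(A|B)\le\lambda$.
\end{thm}

\begin{proof}
Let $v$ separate $A$ and $B$. One of these sets, say $B$, has no leaf in a component of $T\smallsetminus\{v\}$ containing the root. Let $T_B$ be the union of the paths from $v$ down to the leaves in $B$. The clocks and random maps on $T_B$ are independent of $X_v$ and the configurations at $A$, taken together. In this proof, all rings are those on $T_B$.

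\smallskip

\emph{Choice of a cut.} Put $J=\lfloor n^{1/3}\rfloor$ and $D=\lfloor kn^{1/6}\rfloor$. For $j\ge1$ let
$$S_j=W_{n+2wj},\qquad I_j=\{i:N_i\cap S_j\ne\emptyset\},\qquad \partial_j=\{i\in I_j:N_i\not\subseteq S_j\}.$$
A block that meets $S_j$ lies in $S_{j+1}$, so the sets $\partial_j$ are pairwise disjoint. For large $n$ we have $2wJ+w\le\sqrt n$, and hence $|I_J|=k+o(k)$ by \eqref{eq:window}.

Let $Y_j$ and $Z_j$ count the rings at sites of $I_j$ and $\partial_j$, respectively. For $1\le j\le J$, define the disjoint events
$$\mathcal E_j=\{Z_1,\dots,Z_{j-1}>D/J,\quad Z_j\le D/J,\quad Y_j\le D\}.$$
Since $Z_1+\dots+Z_J\le Y_J$, one of these occurs whenever $Y_J\le D$.

Let $F_n'(f,g)$ be the probability that $f$ and $g$ are observed and some $\mathcal E_j$ occurs, and put $F_n''=F_n-F_n'$. The variable $Y_J$ is Poisson, with mean at most $\nu\beta|I_J|$. Therefore
$$\sigma_1(F_n'')\le\Prob(Y_J>D)\le e^{-D}\,\E e^{Y_J}=\exp(-D+O(k)).$$

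\smallskip

\emph{Factorization across the cut.} Fix $j$. The \emph{schedule} $\tau$ lists, for each edge of $T_B$, the sites of $I_j$ that ring on that edge, in temporal order and with repetitions. Because $\partial_1,\dots,\partial_j\subseteq I_j$, the event $\mathcal E_j$ says that $\tau$ belongs to a certain finite set. Given $\tau$, the times of the listed rings on each edge are the order statistics of independent uniform variables. They are independent of the clocks outside $I_j$, and of the random maps, which we index by their positions in the lists.

Call a ring at a site of $\partial_j$ a \emph{crossing}. A \emph{record} $\xi$ specifies, for each crossing in $\tau$, the patterns $y$ and $y'$ on its block just before and just after it. The \emph{summary} $s$ of $(j,\tau,\xi)$ consists of $j$, the length of each list, and the following data for each crossing: its edge, its position in the list, its site, and its pair $(y,y')$. We claim that
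\begin{equation}\label{eq:factor}
\Prob(\text{record }\xi,\text{ bases }g\mid\tau,\ X_v=x)=\alpha_{j,\tau,\xi,g}(x|_{S_j})\,\omega_s(x),
\end{equation}
where the function $\omega_s$ depends only on the summary.

To see this, consider the \emph{forced} process on $T_B$. It starts from $x$ and uses the same clocks and maps, except that at each crossing it overwrites the block by the prescribed $y'$. The true process has record $\xi$ if, and only if, at every crossing, with site $i$,
\begin{enumerate}
\item[(a)] the random map sends $y$ to $y'$;
\item[(b)] just before the crossing, the forced process agrees with $y$ on $N_i\cap S_j$;
\item[(c)] just before the crossing, the forced process agrees with $y$ on $N_i\smallsetminus S_j$.
\end{enumerate}
In that case the two processes coincide. Both assertions follow by induction over the finitely many crossings, moving down the tree.

The block of any ring that is not a crossing lies either inside $S_j$ or outside it. Thus the successive states of the forced process on $S_j$ are determined by $x|_{S_j}$, $\tau$, $\xi$, and the maps of the rings in $I_j\smallsetminus\partial_j$. They do not depend on the times of the rings. Outside $S_j$, the forced process is determined by $x$, the summary, the times of the crossings, and the clocks and maps outside $I_j$.

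Given $\tau$, we therefore have three independent events: that (a) holds, that (b) holds and the forced process shows $g$ on $W_n\subseteq S_j$, and that (c) holds. Let $\alpha$ be the product of the first two probabilities. The joint law of the times of the crossings depends only on their positions and the lengths of the lists. Hence the third probability depends only on $s$ and $x$, which proves \eqref{eq:factor}.

\smallskip

\emph{Counting.} Multiply \eqref{eq:factor} by $\Prob(\tau)$, and sum over $j$, the schedules in $\mathcal E_j$, and their records. This shows that every column of $F_n'$ is a linear combination of the vectors
$$\Big(\E\big[\mathbf 1\{A\text{ shows }f\}\,\mathbf 1\{X_v|_{S_j}=z\}\,\omega_s(X_v)\big]\Big)_f,$$
indexed by a summary $s$ and a pattern $z$ on the corresponding $S_j$. There are at most $\lambda^{|S_J|}=\lambda^{k+o(k)}$ choices of $z$. On $\mathcal E_j$ the lists have length at most $D$, and there are at most $D/J$ crossings. The number of summaries is therefore at most
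$$J\,(D+1)^{\nu}\big(1+\nu D\,|I_J|\,\lambda^{2b}\big)^{D/J}.$$
By polynomial growth, the logarithm of this is $O(kn^{-1/6}\log n)=o(k)$. The bound on the rank follows.

Finally, if $r>\lambda$, then $\lceil r^k\rceil>\operatorname{rank}F_n'$ for large $n$. So $\sigma_{\lceil r^k\rceil}(F_n)\le\sigma_1(F_n'')$, whose $k$th root tends to $0$.
\end{proof}

\section{The effective rank for generic parameters}\label{sec:generic}

A matrix depending analytically on parameters has its largest rank at generic points. We now prove the corresponding statement for the effective rank.

Fix $T$ and $\mu$, and local generators $Q_e^{(1)},\dots,Q_e^{(M)}$ for each edge. The associated \emph{linear family} is the set of models in which each edge $e$ has length $1$ and generator
$$Q_e(\theta)=\sum_{l=1}^M\theta_lQ_e^{(l)},\qquad\theta\in\Theta=[0,\infty)^M.$$
For instance, fixing the generators and varying the edge lengths gives a linear family. We write $F_n(\theta)$ and $\rho_\theta$ for the flattenings and effective rank of a given pair $A|B$.

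\begin{thm}\label{thm:generic}
In a linear family, for every $\theta_0\in\Theta$, we have $\rho_\theta\ge\rho_{\theta_0}$ for almost all $\theta\in\Theta$.
\end{thm}

The proof uses two lemmas. In the first, it is essential that neither the ball nor the constant depends on $n$.

\begin{lem}\label{lem:holo}
Each $\theta_*\in\Theta$ is the center of an open ball $U\subset\C^M$ such that, for some $C$ and all $n$, the entries of $F_n$ extend from $U\cap\Theta$ to holomorphic functions on $U$ of modulus at most $C^k$.
\end{lem}

\begin{proof}
Choose $\beta$ so that the matrices $K_{e,i}(\theta)$ are stochastic for all $\theta\in\Theta$ within distance $1$ of $\theta_*$. Take $\delta$ and $C$ from Lemma \ref{lem:rings}. The $K_{e,i}(\theta)$ are affine in $\theta$, with uniformly bounded sizes and coefficients. So there is a ball $U$ about $\theta_*$, of radius at most $1$, on which each of their rows has absolute sum at most $e^\delta$.

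Given the clocks, the probability of observing specified bases on $W_n$ can be computed by pruning. Start with their indicator functions at the leaves, apply $K_{e,i}(\theta)$ at each relevant ring, multiply at internal nodes, and integrate against $\mu$. The result is a polynomial in $\theta$, of modulus at most $e^{\delta Z}$ on $U$. The law of the clocks does not depend on $\theta$. By Lemma \ref{lem:rings} and dominated convergence, the expectation of this polynomial is holomorphic on $U$ and bounded by $C^k$.
\end{proof}

The second lemma is a form of the classical two-constants theorem. See \cite{Ran} for the facts on subharmonic functions used in its proof.

\begin{lem}\label{lem:pot}
Let $g_n$ be holomorphic on an open ball $U\subset\C^M$, let $c_n>0$, and suppose the functions $u_n=c_n\log|g_n|$ are uniformly bounded above. If $u_n\to-\infty$ pointwise on a set $E\subseteq U\cap\R^M$ of positive Lebesgue measure, then $u_n\to-\infty$ pointwise on $U$.
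\end{lem}

\begin{proof}
Subtracting a constant, assume $u_n\le0$. Choose a closed polydisc in $U$, with real center, whose real points meet $E$ in a set $E'$ of positive measure. Let $H$ be the product of the open upper halves of its factors. For $z\in H$, let $\pi_z$ be the product of the harmonic measures of these half-discs at the coordinates of $z$. Each factor has a positive density on the open diameter, so $\pi_z(E')>0$. Subharmonicity in one variable at a time, followed by Fatou's lemma, gives
$$u_n(z)\le\int u_n\,d\pi_z\le\int_{E'}u_n\,d\pi_z\longrightarrow-\infty.$$

Thus the largest open set $V\subseteq U$ on which $u_n\to-\infty$ is nonempty. If a closed ball in $U$ centered at $z$ meets $V$, the sub-mean value inequality and Fatou's lemma again give $u_n(z)\to-\infty$. This applies to all $z$ near any point of $\overline V\cap U$. Hence $V$ is closed in $U$, and so $V=U$.
\end{proof}

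\begin{proof}[Proof of Theorem \ref{thm:generic}]
We may assume $\rho_{\theta_0}>1$. Fix $1<r<r'<\rho_{\theta_0}$. It suffices to show that $\{\theta:\rho_\theta<r\}$ is a null set, since $r$ can then be increased to $\rho_{\theta_0}$ along a sequence.

Put $s=\lceil (r')^k\rceil$. For some $c>0$ there are infinitely many $n$ with $\sigma_s(F_n(\theta_0))\ge c^k$, and we restrict to these. The sum of the squares of the $s\times s$ minors of $F_n(\theta_0)$ is at least $(\sigma_1\cdots\sigma_s)^2\ge c^{2ks}$. There are at most $\kappa^{(|A|+|B|)ks}$ such minors. So one of them, which we regard as a function $g_n(\theta)$, satisfies $|g_n(\theta_0)|\ge c_1^{ks}$, with $c_1>0$ independent of $n$. Set
$$u_n(\theta)=\frac1{ks}\log|g_n(\theta)|.$$
Then $u_n(\theta_0)\ge\log c_1$. On any ball from Lemma \ref{lem:holo} we have $|g_n|\le(sC^k)^s$. Since $s\le\kappa^{|A|k}$, the $u_n$ are uniformly bounded above on that ball.

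Suppose $\rho_\theta<r$. For large $n$ we have $\lceil r^k\rceil\le s/2$. All singular values of $F_n(\theta)$ are at most $1$, so
$$|g_n(\theta)|\le\sigma_1\cdots\sigma_s\le\sigma_{\lceil r^k\rceil}(F_n(\theta))^{s/2}.$$
Thus $\theta$ belongs to the Borel set $E=\{\theta\in\Theta:u_n(\theta)\to-\infty\}$.

If $E$ had positive measure, it would meet some ball $U$ from Lemma \ref{lem:holo} in positive measure, because countably many of them cover $\Theta$. Lemma \ref{lem:pot} would then give $U\cap\Theta\subseteq E$. The segment from the center of $U$ to $\theta_0$ is covered by a finite chain of such balls, beginning with $U$, in which consecutive balls share a subset of $\Theta$ of positive measure. Applying Lemma \ref{lem:pot} along the chain would give $\theta_0\in E$, a contradiction.
\end{proof}

\section{Identifiability of tree topology for models with interacting sites}\label{sec:ident}

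We can now prove the main result.

\begin{thm}\label{thm:main}
Let $G$ have polynomial growth, let $T$ be binary, and let $\lambda<\kappa^2$. Fix any nondegenerate $\mu$ and $(Q_e)$. Then the following hold for almost all edge lengths $(t_e)$.
\begin{enumerate}
\item[(i)] For every quartet tree $ab|cd$ induced by $T$,
$$\rho(ab|cd)\le\lambda,\qquad\rho(ac|bd)=\rho(ad|bc)=\kappa^2.$$
\item[(ii)] Suppose an interacting $(\lambda',\kappa)$-state model on $G$, with $\lambda'<\kappa^2$, has the same observed distribution. Then its tree has the topology of $T$, whatever its root distribution, generators, range, and edge lengths.
\end{enumerate}
\end{thm}

\begin{proof}
The inequality in (i) holds for all edge lengths, by Theorem \ref{thm:rank}. Also, the effective rank of one pair of taxa against another is at most $\kappa^2$, because of the size of $F_n$.

Choose an edge $e$ whose removal separates $\{a,b\}$ from $\{c,d\}$. Let $\theta_0$ give length $1$ to $e$, and length $0$ to all other edges. One of the two pairs then shows two copies of the bases at the root, and the other shows two copies of the bases at the lower end of $e$. Thus $F_n(ac|bd)$ and $F_n(ad|bc)$ are diagonal, and their diagonal entries are the joint probabilities of the bases on $W_n$ at the two ends of $e$.

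Lift any two assignments of bases to patterns in $\Omega_0^{W_n}$. By (N1), (N2), and Lemma \ref{lem:pos}, these patterns occur at the two ends of $e$ with probability at least $c_0^k$, for a constant $c_0>0$. So all $\kappa^{2k}$ singular values of both matrices are at least $c_0^k$, and both effective ranks equal $\kappa^2$ at $\theta_0$. By Theorem \ref{thm:generic}, the same is true for almost all edge lengths. There are finitely many quartets, so (i) follows.

Now assume (i), and let $T'$ be the tree of the model in (ii). A binary topology is the only one that induces all of its quartet trees \cite{SS03}. So if $T'$ has another topology, there is a quartet tree $ab|cd$ of $T$ on whose taxa $T'$ induces a star or a different resolution. Then one of $ac|bd$ and $ad|bc$ is separated in $T'$. By Theorem \ref{thm:rank} its effective rank is at most $\lambda'<\kappa^2$, contradicting (i).
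\end{proof}

Taking $\lambda=m\kappa$ gives the application that motivated this work.

\begin{cor}\label{cor:cov}
For nondegenerate interacting models with $m<\kappa$ classes on a contact graph of polynomial growth, binary tree topologies are identifiable for almost all edge lengths. In particular, this holds for the interacting covarion model of Section \ref{sec:sub}, with nondegenerate parameters, when $\kappa\ge3$.
\end{cor}

On a general graph these are statements about the observed distribution. With translation symmetry, that distribution can be read from one alignment.

\begin{cor}
In the setting of Theorem \ref{thm:main}, suppose that $G=\Z^d$, that the generators are translation invariant, and that $\mu$ is invariant and ergodic under translations. For almost all edge lengths, a single infinite alignment determines the topology of $T$ with probability $1$.
\end{cor}

\begin{proof}
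The alignment is a translation-equivariant function of the root configuration and an independent i.i.d.\ field of clocks and maps. The product of an ergodic system with an i.i.d.\ field is ergodic. By the ergodic theorem, frequencies over translates in growing cubes converge almost surely to the entries of every $F_n$. These determine the effective ranks.
\end{proof}

\begin{rem}
The proof of Theorem \ref{thm:rank} needs only those patterns $z$ that have positive probability at $v$. This allows any number of classes, if they vary slowly enough in space. Suppose $G=\Z$, and at every node the $m$ classes occur in runs of at least $\ell$ sites. Given the class at one site, there are at most $\ell m$ possibilities for the classes of the next $\ell$ sites. Hence $\lambda$ may be replaced by $\kappa(\ell m)^{1/\ell}$, and Theorem \ref{thm:main} holds among models of this kind whenever $\ell m<\kappa^\ell$. For DNA with four rate classes, $\ell=2$ suffices.
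\end{rem}

For unrestricted $\lambda$, flattenings still detect the splits that are large on both sides. Call a linear family \emph{full} if it contains every assignment of independent-sites generators to the edges. An example is the family of all translation-invariant generators of a given range on $\Z^d$, chosen separately for each edge. The contraction to two stars in the next proof follows the treatment of mixtures in \cite[Lemma 4.1]{RS12}.

\begin{thm}\label{thm:deep}
Let $G$ have polynomial growth, let $T$ be binary, and let $\lambda\ge\kappa$ be arbitrary. Consider a full linear family with a positive root distribution. For almost all $\theta$, a bipartition $A|B$ of the taxa with $|A|,|B|>\log_\kappa\lambda$ is a split of $T$ if, and only if, $\rho_\theta(A|B)\le\lambda$.
\end{thm}

\begin{proof}
For splits of $T$, apply Theorem \ref{thm:rank}. Suppose $A|B$ is not a split. By Theorem \ref{thm:generic}, it is enough to find one point at which $\rho(A|B)\ge\lambda+1$.

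The splits of a binary tree form a maximal compatible family \cite{SS03}. So there is an edge $e$ with members of both $A$ and $B$ on each side. Write $\Omega=[\lambda]$. On $e$, let each site change from state $1$ to state $2$ at rate $1$, and allow no other change. On the pendant edge to each taxon $a$, use an independent-sites generator $R_a$. On the remaining edges use the zero generator.

At each site, the pair of states at the ends of $e$ lies in the set
$$\Sigma=\{(1,1),(2,2),\dots,(\lambda,\lambda),(1,2)\}.$$
Since $\mu$ is positive, every element of $\Sigma^{W_n}$ has probability at least $c_2^k$, for some $c_2>0$. Let $\Delta_n$ be the diagonal matrix of these probabilities.

Let $H$ be the $\lambda\times\kappa$ zero-one matrix of $h$, and put $M_a=e^{R_a}H$. Let $p_x$ be the tensor product of the $x$th rows of the $M_a$, over the taxa of $A$ on the root side of $e$. Define $q_x$ likewise from the other taxa of $A$. Let $M_A$ have rows $p_x\otimes q_y$, for $(x,y)\in\Sigma$, and define $M_B$ in the same way. Then
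\begin{equation}\label{eq:stars}
F_n=(M_A^{\otimes k})^T\,\Delta_n\,M_B^{\otimes k}.
\end{equation}

We claim the $R_a$ can be chosen so that $M_A$ has rank $\lambda+1$. First allow the $M_a$ to be arbitrary stochastic matrices. If the first two rows of each are distinct, then $p_1\otimes q_1$, $p_2\otimes q_2$, and $p_1\otimes q_2$ are independent. Tensor products of probability vectors span a space of dimension $\kappa^{|A|}\ge\lambda+1$. So for $x=3,\dots,\lambda$ in turn, we can choose the $x$th rows to put $p_x\otimes q_x$ outside the span of the vectors already chosen. Thus $M_A$ has full row rank off a proper algebraic subset of the stochastic matrices. The matrices $e^RH$, for rate matrices $R$, have nonempty interior among stochastic matrices, because the exponential is a local diffeomorphism near $0$ and $h$ is onto. This proves the claim.

Choose the generators for the taxa in $B$ similarly. By \eqref{eq:stars},
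$$\sigma_{(\lambda+1)^k}(F_n)\ge\big(c_2\,\sigma_{\lambda+1}(M_A)\,\sigma_{\lambda+1}(M_B)\big)^k,$$
and so $\rho(A|B)\ge\lambda+1$.
\end{proof}

For DNA with up to $15$ hidden classes, for instance, Theorem \ref{thm:deep} decides every bipartition with at least three taxa on each side. When $\kappa^{|A|}\le\lambda$, the bound $\rho(A|B)\le\lambda$ holds trivially, and this test gives no information.

\section{Non-identifiability on nonamenable contact graphs}\label{sec:fail}

Polynomial growth cannot simply be dropped from Theorem \ref{thm:main}. A graph of bounded degree is \emph{nonamenable} if, for some $\varepsilon>0$, every finite set $S$ has at least $(1+\varepsilon)|S|$ sites within distance $1$ of it. The infinite $3$-regular tree is an example. On such a graph each site can have private use of the hidden classes of many others. The construction below is in the spirit of the example of Ornstein and Weiss \cite{OW}, in which a local map on a free group produces two bits per site from one.

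\begin{thm}\label{thm:fail}
Let $G$ be nonamenable and of bounded degree. Let $T'$ be any tree on $N\ge4$ taxa, and $p$ any strictly positive distribution on $[\kappa]^N$. There is a nondegenerate interacting $(2\kappa,\kappa)$-state model on $T'$ under which the columns of the alignment are independent, each with distribution $p$.
\end{thm}

\begin{proof}
Choose $\ell$ and a surjection $\phi:\{0,1\}^\ell\to[\kappa]^N$. Take $w$ with $(1+\varepsilon)^w\ge\ell$. The blocks of range $w$ then satisfy $|\bigcup_{i\in S}N_i|\ge\ell|S|$ for every finite $S$. Hall's theorem for families of finite sets \cite{Hall}, applied to $\ell$ copies of each block, gives pairwise disjoint sets $O_i\subseteq N_i$ of size $\ell$. Order each of them.

Let $\Omega=[\kappa]\times\{0,1\}$, with classes that never change. Let $z_i\in[\kappa]^N$ be the image under $\phi$ of the classes on $O_i$. Give every edge length $1$, and let each base change to each other base at rate $1$. On the pendant edge to the taxon $a$, also reset the base at site $i$ to $z_i(a)$ at rate $\gamma$. These are local generators satisfying (N2).

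At the root, take the bases independent and uniform, and independent of the classes. Given the classes, the sites then evolve independently. Column $i$ has distribution $\Phi_\gamma(z_i,\cdot)$, where $\Phi_\gamma$ is a stochastic $\kappa^N\times\kappa^N$ matrix that tends to the identity as $\gamma\to\infty$. For large $\gamma$, therefore, $q=p\,\Phi_\gamma^{-1}$ is a strictly positive probability vector.

Draw the classes on the sets $O_i$ independently, from a strictly positive distribution on $\{0,1\}^\ell$ whose image under $\phi$ is $q$. Draw any remaining classes by independent fair coins. A finite set $W$ meets at most $|W|$ of the $O_i$, so the root distribution is positive. The $z_i$ are independent with distribution $q$. Hence the columns are independent with distribution $q\,\Phi_\gamma=p$.
\end{proof}

In particular, $p$ may come from the Jukes--Cantor model on a different tree, with any positive edge lengths. Since $2\kappa<\kappa^2$ for $\kappa\ge3$, the conclusion of Theorem \ref{thm:main}(ii) then fails for all such edge lengths. We leave open whether it holds on every amenable contact graph.

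\end{document}
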